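# A Matrix-Free Smoothing Least-Squares Method for LCP, with Dimension-Free Rates for Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing Levenberg–Marquardt method of Zhang and Chen for the $P_0$ linear complementarity problem solves each subproblem exactly. Its superlinear convergence was proved under strict complementarity or nonsingularity. We give a smoothing least-squares method that needs neither condition, uses $M$ only through products with $M$ and $M^T$, and stores $O(n)$ numbers. On a solvable problem it terminates at a solution, in exact arithmetic, if $M$ is sufficient, or if $M$ is $P_0$ and the solution set is bounded.

Our main result concerns solvable $P_*(\kappa)$ problems scaled so that $\|M\|\le1$. For fixed known $\kappa$, residual $\varepsilon$ is reached after $O(\min\{R/\varepsilon,\ H\log(2R/\varepsilon)\})$ products. Here $R\ge\varepsilon$ is the initial distance to the solution set and $H$ is an error bound constant. The hidden constant is polynomial in $\kappa$ and independent of $n$. Not knowing $\kappa$ costs one logarithmic factor. Both terms are optimal among support-respecting methods, the second for small $\varepsilon$, even on monotone problems.

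*Mathematics subject classification:* 65K05, 90C33, 90C60.

*Key words:* LCP, Smoothing technique, Matrix-free method, $P_0$ matrix, Sufficient matrix, Finite termination.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$
We assume throughout that the set $X$ of such $x$ is nonempty and that $\|M\|\le1$. The latter is arranged by dividing $M$ and $q$ by an upper bound on $\|M\|$. Put
$$\rho(x)=\|\min\{x,Mx+q\}\|,\qquad d(x)=\operatorname{dist}(x,X).$$

Zhang and Chen [28] apply a Levenberg–Marquardt method to the smoothed Fischer–Burmeister equations for (1), with the smoothing parameter as an unknown. For a $P_0$ matrix and bounded iterates, they obtain global convergence. They obtain local order $1+\delta/2$, where $\delta\in(0,2]$ is a parameter, under either of two conditions:

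(i) the limit is strictly complementary;

(ii) the inverse Jacobians along the iterates are bounded.

They close with two questions. Can exact solution of the subproblems, which is costly for large $n$, be avoided? Can (i) and (ii) both be dropped?

Much is known about the second question if costly subproblems are allowed. Related smoothing Newton methods are studied in [17], and finitely terminating ones in [18] for $P_0$ matrices, under further assumptions, and in [24] for sufficient matrices. The LP-Newton method [11] and the constrained Levenberg–Marquardt method of [13] handle degenerate nonisolated solutions by solving a linear or quadratic program at each step. Inexact Levenberg–Marquardt steps for smooth equations are analyzed in [9].

Global bounds on the work are of two kinds. For $P_*(\kappa)$ matrices, interior methods need a number of linear systems that grows with $n$ [19]. The recent bound of Ma, Végh and Vladu [20] is $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ systems per constant reduction of the gap. See [8] for a bound of interior-point type for a smoothing Newton method in conic programming. For monotone problems, and some nearly monotone ones, first-order methods have dimension-free rates of order $1/\varepsilon$ [5, 10], and restarts give optimal linear rates in linear programming [2].

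The monotone theory does not cover $P_*(\kappa)$ matrices. For example, let $\Pi$ be a cyclic permutation matrix of order three. Then $(I+3\Pi)/4$ is a $P$ matrix with two eigenvalues in the open left half-plane, so it is monotone in no inner product.

We answer both questions of [28] with one method. A *product* means a multiplication of a vector by $M$ or $M^T$. The starting point $x^0$ is arbitrary, and $R=d(x^0)$.

* If $M$ is $P_*(\kappa)$ with $\kappa$ known, and $0<\varepsilon\le R$, the method finds $x$ with $\rho(x)\le\varepsilon$ in
$$O\Big(C_\sigma\min\Big\{\frac R\varepsilon,\ H\log\frac{2R}\varepsilon\Big\}\Big),\qquad \sigma=1+4\kappa,\quad C_\sigma=\sigma^4\log^3(2\sigma),$$
products, where $H$ is defined in (12) below (Theorem 5.1). A version that does not know $\kappa$ loses one logarithm (Theorem 3.3).
* For fixed $\kappa$, both terms are optimal among the support-respecting methods defined in Section 5, the second when $\varepsilon\le R/H^2$ (Proposition 5.1).
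* In exact arithmetic, the version without $\kappa$ stops at a solution if $M$ is sufficient, or if $M$ is $P_0$ and $X$ is bounded (Theorem 4.2). Neither (i) nor (ii) is needed.

The first statement is the main contribution. To our knowledge, these dimension-free rates have not been obtained before for general sufficient matrices. Our dependence on $\kappa$ is worse than in [20]; the gain is that no linear system is factorized and $n$ does not enter the count.

From [28] we keep smoothing parameters as unknowns, a least-squares merit function, and a regularized quadratic subproblem with relative bounds. The subproblem itself is different, and we make no claim about the iterates of the algorithm in [28]. Our subproblem is nonconvex. The key fact is that its relative bounds make it almost convex along the chords that matter, unless a midpoint already gives sufficient decrease.

We write $w=(x,y)$. Norms are Euclidean, minima and maxima of vectors are componentwise, and logarithms have base two. Constants in $O(\cdot)$ are absolute.

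Section 2 studies the smoothed residual. Section 3 gives the algorithm and its global convergence, and Section 4 its local behavior. Section 5 removes the logarithm and proves the lower bounds. Section 6 concludes.

## 2. Some Basic Results

Call $\sigma\ge1$ *admissible* for a matrix $A$ if
$$u^TAu\ge-(\sigma-1)\sum_i\max\{u_i(Au)_i,0\}\qquad\text{for all }u. \tag{2}$$
By definition, $A$ is $P_*(\kappa)$ when $1+4\kappa$ is admissible [19]. A matrix has an admissible constant exactly when it is sufficient [7, 25].

Inequality (2) says that $\sum_i\max\{\sigma\xi_i,\xi_i\}\ge0$, where $\xi_i=u_i(Au)_i$. It therefore persists when $\sigma$ is increased or a positive multiple of $I$ is added to $A$. If $M$ is $P_0$ and $\lambda>0$, then $M+\lambda I$ is a $P$ matrix and so has an admissible constant, which may depend on $\lambda$.

Since $\|M\|\le1$, we have $\rho(x)\le2d(x)$. Conversely, Robinson's theorem on polyhedral multifunctions [23] gives $H_0,\bar\rho>0$ such that
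$$d(x)\le H_0\rho(x)\qquad\text{whenever }\rho(x)\le\bar\rho. \tag{3}$$

The smoothed Fischer–Burmeister equation $a+b-\sqrt{a^2+b^2+2\tau^2}=0$ holds exactly when $a,b\ge0$ and $ab=\tau^2$. We give each pair its own smoothing parameter and keep these equations satisfied. Thus we work with $w\ge0$ and $\tau_i(w)=\sqrt{x_iy_i}$.

Fix a center $c\in\mathbb R^n$ and $\lambda\in(0,1]$, and define
$$r(w)=Mx+q+2\lambda(x-c)-y,\qquad F(w)=\Big(\frac{r(w)}{\sqrt{2\lambda}},\ \tau(w)\Big),$$
$$\Psi(w)=x^Ty+\frac{\|r(w)\|^2}{2\lambda}.$$
For $w\ge0$ we have $\Psi(w)=\|F(w)\|^2$. Bound-constrained merit functions of a similar kind appear in [14].

The function $\Psi$ is quadratic. For $h=(u,v)$,
$$\Psi(w+h)=\Psi(w)+\nabla\Psi(w)^Th+Q(h),\qquad Q(h)=u^Tv+\frac{\|(M+2\lambda I)u-v\|^2}{2\lambda}.$$
The matrix $(M+2\lambda I,\,-I)$ has squared norm at most $10$, so
$$-\tfrac12\|h\|^2\le Q(h)\le\tfrac L2\|h\|^2,\qquad L=12/\lambda. \tag{4}$$
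We shall also use the identity
$$\Psi((1-a)z+az')=(1-a)\Psi(z)+a\Psi(z')-a(1-a)Q(z'-z). \tag{5}$$

In the next three lemmas, $\sigma$ is admissible for $M+\lambda I$. The first bounds the negative curvature along a chord by the change in $F$.

**Lemma 2.1.** *Let $w,w'\ge0$, $h=(u,v)=w'-w$ and $D=\|F(w')-F(w)\|^2$. Then*
$$Q(h)\ge-(\sigma-1)D,\qquad \|u\|^2\le\frac{2\sigma D}\lambda,\qquad \|h\|^2\le\frac{34\sigma D}\lambda.$$

*Proof.* Put $A=M+\lambda I$ and $g=r(w')-r(w)=Au+\lambda u-v$. Write $\tau=\tau(w)$ and $\tau'=\tau(w')$. Since $x_i'y_i+x_iy_i'\ge2\tau_i\tau_i'$, we have $u_iv_i\le(\tau_i'-\tau_i)^2$. Hence
$$u_i(Au)_i=u_iv_i+u_ig_i-\lambda u_i^2\le(\tau_i'-\tau_i)^2+\frac{g_i^2}{2\lambda}-\frac\lambda2u_i^2.$$
The positive parts of the left sides sum to at most $D$. By (2) and summation,
$$-(\sigma-1)D\le u^TAu\le D-\frac\lambda2\|u\|^2.$$
This bounds $\|u\|$. It also gives the first assertion, because
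$$Q(h)=u^TAu+\lambda\|u\|^2-u^Tg+\frac{\|g\|^2}{2\lambda}\ge u^TAu.$$
Finally, $\|g\|^2\le2\lambda D\le2\sigma D/\lambda$. Thus $\|v\|\le3\|u\|+\|g\|\le4\sqrt{2\sigma D/\lambda}$, which bounds $\|h\|$. ∎

The next lemma is the familiar existence of weighted centers, cf. [19].

**Lemma 2.2.** *The map $F$ sends $\mathbb R^{2n}_+$ onto $\mathbb R^n\times\mathbb R^n_+$.*

*Proof.* Fix $\tau\ge0$. For $z\in\mathbb R^n$ define $w(z)\ge0$ by
$$x_i=\tfrac12\Big(\sqrt{z_i^2+4\tau_i^2}+z_i\Big),\qquad y_i=x_i-z_i.$$
Then $\tau(w(z))=\tau$. By Lemma 2.1 there is a constant $C$ with $\|z-z'\|\le C\|r(w(z))-r(w(z'))\|$. So the continuous map $z\mapsto r(w(z))$ is injective and has closed range. Its range is open by invariance of domain, and hence equals $\mathbb R^n$. ∎

**Lemma 2.3.** *Every $w\ge0$ satisfies*
$$\|\min\{x,Mx+q+2\lambda(x-c)\}\|\le2\sqrt{\Psi(w)},\qquad \rho(x)\le2\sqrt{\Psi(w)}+2\lambda\|x-c\|, \tag{6}$$
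$$\|x-c\|\le\sqrt{2\sigma\Psi(w)/\lambda}+3\sqrt\sigma\,d(c). \tag{7}$$
*Moreover, let $m=\min\{c,Mc+q\}$ and $w_c=(c-m,\ Mc+q-m)$. Then $w_c\ge0$ and $\Psi(w_c)\le2\rho(c)^2/\lambda$.*

*Proof.* We have $\|\min\{x,y+r\}\|\le\|\tau\|+\|r\|\le\sqrt{(1+2\lambda)\Psi(w)}$, and (6) follows.

Let $x^*\in X$ be nearest to $c$, and let $w^*=(x^*,Mx^*+q)$. Then $\|F(w^*)\|=\sqrt{2\lambda}\,d(c)$. Lemma 2.1 gives
$$\|x-x^*\|\le\sqrt{2\sigma\Psi(w)/\lambda}+2\sqrt\sigma\,d(c),$$
which implies (7).

Finally, $w_c\ge0$, $\tau(w_c)=0$, and $r(w_c)=((1-2\lambda)I-M)m$ has norm at most $2\rho(c)$. ∎

## 3. Algorithm Model and Global Convergence

Let $w\ge0$ be the current point and let $s\ge1$ be a guess for an admissible constant. Our subproblem is
$$\min\ \Psi(z)\quad\text{s.t.}\quad z\ge(1-t)w,\qquad t=\frac1{32s^2}. \tag{8}$$
We apply a fixed number of accelerated gradient steps to it. The scheme is Nesterov's [22], in the form of [3], with a monotone selection as in [4].

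**Procedure Sweep$(w,s)$.** Set $K=\lceil L/s\rceil$ and $z^0=\zeta^0=w$. For $j=0,\dots,K-1$, put $a_j=2/(j+2)$ and
$$p^j=(1-a_j)z^j+a_j\zeta^j,\qquad \zeta^{j+1}=\max\Big\{(1-t)w,\ \zeta^j-\frac{\nabla\Psi(p^j)}{a_jL}\Big\}.$$
Let $z^{j+1}$ be whichever of $z^j$ and $(1-a_j)z^j+a_j\zeta^{j+1}$ has smaller $\Psi$. Return a point $w^+$ of least $\Psi$ among the points $z^j$ and $(w+z^j)/2$, $0\le j\le K$.

The next theorem is the central estimate. The idea of running a convex method until nonconvexity yields progress comes from [6]. Acceleration under weakened convexity is studied in [15, 16]. What is specific here is the use of the bounds in (8), the midpoints and Lemma 2.1.

**Theorem 3.1.** *If $s$ is admissible for $M+\lambda I$, then $w^+\ge0$ and $\Psi(w^+)\le(1-t^2)\Psi(w)$.*

*Proof.* All points generated are feasible for (8), so $w^+\ge0$. Write $\Psi_0=\Psi(w)$. We may assume $\Psi_0>0$. Suppose that the assertion fails. Then, for $0\le j\le K$,
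$$(1-t^2)\Psi_0<\Psi(z^j)\le\Psi_0,\qquad \Psi\big((w+z^j)/2\big)>(1-t^2)\Psi_0. \tag{9}$$

*A comparison point.* By Lemma 2.2 there is $w'\ge0$ with $F(w')=(1-1/s)F(w)$. The point $\bar w=(1-t)w+tw'$ is feasible for (8). Apply Lemma 2.1 with $D=\Psi_0/s^2$, and use (5). This gives
$$\Psi(\bar w)\le\Big(1-t+t\Big(1-\frac1s\Big)^2+t\,\frac{s-1}{s^2}\Big)\Psi_0=\Big(1-\frac ts\Big)\Psi_0,\qquad \|\bar w-w\|^2\le\frac{34t^2\Psi_0}{s\lambda}. \tag{10}$$

*Curvature toward this point.* Fix $j$ and let $h=z^j-w$. By (5) and (9),
$$Q(h)=2\Psi_0+2\Psi(z^j)-4\Psi\big((w+z^j)/2\big)\le4t^2\Psi_0.$$
The bounds in (8) imply $\hat z:=w+h/t\ge0$. Expanding the quadratic gives
$$t^2\Psi(\hat z)=t^2\Psi_0+t\big(\Psi(z^j)-\Psi_0\big)+(1-t)Q(h)\le5t^2\Psi_0.$$
Hence $\|F(\hat z)-F(w')\|^2\le2\Psi(\hat z)+2\Psi(w')\le12\Psi_0$. Since $z^j-\bar w=t(\hat z-w')$, Lemma 2.1 yields
$$Q(z^j-\bar w)\ge-E,\qquad E:=12st^2\Psi_0. \tag{11}$$
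Put $\Delta_j=\Psi(z^j)-\Psi(\bar w)-E$. As $t/s=32st^2$, (9) and (10) give
$$\Delta_j>(32s-1-12s)t^2\Psi_0\ge19st^2\Psi_0\qquad(0\le j\le K).$$

*The accelerated estimate.* Write $a=a_j$ and $e_j=\|\bar w-\zeta^j\|^2$, and let $l$ be the linearization of $\Psi$ at $p^j$. The point $\zeta^{j+1}$ minimizes $l(\zeta)+\frac{aL}2\|\zeta-\zeta^j\|^2$ over the feasible set of (8). By (4) and the strong convexity of this function,
$$\begin{aligned}\Psi(z^{j+1})&\le(1-a)l(z^j)+a\Big(l(\zeta^{j+1})+\frac{aL}2\|\zeta^{j+1}-\zeta^j\|^2\Big)\\&\le l\big((1-a)z^j+a\bar w\big)+\frac{a^2L}2(e_j-e_{j+1}).\end{aligned}$$
Now $(1-a)z^j+a\bar w-p^j=a(\bar w-\zeta^j)$. So (4), (5) and (11) give
$$\begin{aligned}l\big((1-a)z^j+a\bar w\big)&=\Psi\big((1-a)z^j+a\bar w\big)-a^2Q(\bar w-\zeta^j)\\&\le(1-a)\Psi(z^j)+a\Psi(\bar w)+aE+\frac{a^2}2e_j.\end{aligned}$$
Combining the two estimates and dividing by $a^2$, we obtain
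$$\frac{(j+2)^2}4\Delta_{j+1}+\frac L2e_{j+1}\le\frac{j(j+2)}4\Delta_j+\frac{L+1}2e_j.$$
Let $V_j=j(j+2)\Delta_j/4+Le_j/2$. All $\Delta_j$ are positive, so $V_{j+1}\le(1+1/L)V_j$. Since $K\le L+1$ and $L\ge12$, we have $V_K\le\exp(13/12)V_0\le3V_0$. Using $K\ge L/s$, $L\lambda=12$ and (10),
$$\Delta_K\le\frac{4s^2}{L^2}\cdot\frac{3L}2\cdot\frac{34t^2\Psi_0}{s\lambda}=17st^2\Psi_0.$$
This contradicts $\Delta_K>19st^2\Psi_0$. ∎

The gradient is
$$\nabla\Psi(w)=\big(y+(M+2\lambda I)^Tr/\lambda,\ \ x-r/\lambda\big).$$
As $r$ is affine, each step of Sweep takes two products and $O(n)$ other operations. An admissible constant need not be known, since the guess can be doubled.

**Procedure Reduce$(w,\xi)$.** Set $s=1$. While $\Psi(w)>\xi$, call Sweep$(w,s)$. If $\Psi(w^+)\le(1-t^2)\Psi(w)$, replace $w$ by $w^+$; otherwise double $s$. At the end return $w$.

**Lemma 3.1.** *Let $\sigma$ be admissible for $M+\lambda I$, and let $0<\xi<\Psi(w)$. Then Reduce$(w,\xi)$ ends after*
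$$O\big((\sigma^4+\sigma^3/\lambda)\log(2\Psi(w)/\xi)\big)$$
*products.*

*Proof.* By Theorem 3.1, $s$ is doubled only when $s<\sigma$, so $s<2\sigma$ throughout. The rejected sweeps take at most $2L+\log(2\sigma)$ steps in total. An accepted sweep takes at most $L/s+1$ steps and lowers $\ln\Psi$ by at least $2^{-10}s^{-4}$. Thus the accepted sweeps other than the last take at most
$$2^{10}\big((2\sigma)^3L+(2\sigma)^4\big)\ln(\Psi(w)/\xi)$$
steps. The last takes at most $L+1$. ∎

For $c\notin X$, let $T_\lambda(c)$ be the $x$-part of the output of Reduce$(w_c,\lambda^2\rho(c)^2)$. It is defined for every $P_0$ matrix. The following lemma plays the role of [28, Lemma 4.2], with $\lambda^2$ in place of the damping parameter. It holds at any distance from $X$.

**Lemma 3.2.** *If $\sigma$ is admissible for $M$, then*
$$\|T_\lambda(c)-c\|\le6\sqrt\sigma\,d(c),\qquad \rho(T_\lambda(c))\le16\sqrt\sigma\,\lambda\,d(c).$$
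*Computing $T_\lambda(c)$ takes $O\big((\sigma^4+\sigma^3/\lambda)\log(2/\lambda)\big)$ products.*

*Proof.* The output satisfies $\sqrt\Psi\le\lambda\rho(c)\le2\lambda d(c)$. Insert this in (7) and then in (6). For the cost, use Lemma 3.1 and $\Psi(w_c)/(\lambda^2\rho(c)^2)\le2/\lambda^3$. ∎

We can now state the method. Its last step uses a linear system (15), described in Section 4, which matters only for finite termination.

**Algorithm 3.1.**

*Step 0.* Choose $x^0\in\mathbb R^n$. Set $\lambda_0=1$ and $k=0$.

*Step 1.* If $\rho(x^k)=0$, stop.

*Step 2.* Compute $\tilde x=T_{\lambda_k}(x^k)$. If $\rho(\tilde x)\le\rho(x^k)/2$, set $x^{k+1}=\tilde x$ and $\lambda_{k+1}=\lambda_k$, and go to Step 4.

*Step 3.* Set $\lambda_{k+1}=\lambda_k/2$. Let $x^{k+1}$ be whichever of $x^k$ and $T_{\lambda_{k+1}}(x^0)$ has smaller $\rho$.

*Step 4.* Let $P$ be the number of products used so far outside this step. Make a *termination attempt* if $0<\rho(x^{k+1})<1$ and $P$ has at least doubled since the previous attempt, if there was one. The attempt applies at most $\min\{P,n\}$ conjugate gradient steps, from $x^{k+1}$, to the normal equations of the system (15) formed at $x^{k+1}$. If the result solves (1), stop. In all other cases increase $k$ and go to Step 1.

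Call an iteration *successful* if the test in Step 2 is passed. Because of the doubling rule, all attempts together use $O(P)$ products.

**Theorem 3.2.** *Suppose that $M$ is sufficient, or that $M$ is $P_0$ and $X$ is bounded. Then Algorithm 3.1 either stops at a solution or produces $\rho(x^k)\to0$.*

*Proof.* Assume that it does not stop. The residuals do not increase, and they tend to zero if Step 3 occurs only finitely often. Otherwise $\lambda_k\to0$. By (6), it then suffices to show that the points $T_{\lambda_k}(x^0)$ are bounded. For sufficient $M$ this is Lemma 3.2.

For the other case we give a short proof of a boundedness result of Facchinei and Kanzow [12]. Let
$$\Phi_\lambda(x)=\min\{x,Mx+q+2\lambda(x-x^0)\}.$$
If $\Phi_\lambda(x)=\Phi_\lambda(x')$, then $u=x-x'$ satisfies $u_i((M+2\lambda I)u)_i\le0$ for all $i$. For $\lambda>0$ this forces $u=0$, so $\Phi_\lambda$ is injective.

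Take an open ball $U\supset X$ and let $2\eta=\min_{\partial U}\rho>0$. Let $B$ be the open ball of radius $\eta$ about the origin. For small $\lambda>0$, the set $\Phi_\lambda(\partial U)$ misses $B$ and $\Phi_\lambda(X)$ meets $B$. Hence $\Phi_\lambda(U)\cap B$ is nonempty and closed in $B$. It is open by invariance of domain, so it equals $B$.

By (6), $\|\Phi_\lambda(T_\lambda(x^0))\|\le2\lambda\rho(x^0)<\eta$ for small $\lambda$. Injectivity now gives $T_\lambda(x^0)\in U$. ∎

For the rate, let $R=d(x^0)>0$, and let $H\ge1$ be any number such that
$$d(x)\le H\rho(x)\qquad\text{whenever }\rho(x)\le R/H. \tag{12}$$
By (3), $H=\max\{1,H_0,R/\bar\rho\}$ qualifies. The algorithm uses neither $R$ nor $H$.

**Theorem 3.3.** *Let $M$ be $P_*(\kappa)$, $\sigma=1+4\kappa$ and $0<\varepsilon\le R$. Algorithm 3.1 finds $x$ with $\rho(x)\le\varepsilon$ after*
$$O\Big(C_\sigma\min\Big\{\frac R\varepsilon,\ H\log(2H)\Big\}\log\frac{2R}\varepsilon\Big)$$
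*products.*

*Proof.* Put $\gamma=21\sqrt\sigma$ and $\Lambda=\log(2R/\varepsilon)$. In counting iterations we use only the estimate $\rho(T_\lambda(c))\le\gamma\lambda d(c)$ from Lemma 3.2. It implies, by Step 3 and $\rho(x^0)\le2R$, that
$$\rho(x^k)\le\gamma\lambda_kR\qquad\text{for all }k.$$
Let $\mathcal K$ be the set of iterations with $\rho(x^k)>\varepsilon$. At most $\Lambda+1$ of them are successful, and there is at most one unsuccessful iteration for each value of $\lambda_k$.

First take $\lambda_*=\varepsilon/(\gamma R)$ and $\ell=\log(2/\lambda_*)$. Every $k\in\mathcal K$ has $\lambda_k>\lambda_*$. If $2^i\lambda_*<\lambda_k\le2^{i+1}\lambda_*$, then $\rho(x^k)\le2^{i+1}\varepsilon$. So at most $i+1$ iterations in $\mathcal K$ use this value of $\lambda_k$. Therefore
$$|\mathcal K|=O(\ell),\qquad \sum_{k\in\mathcal K}\lambda_k^{-1}\le\frac4{\lambda_*}=O(\sqrt\sigma\,R/\varepsilon). \tag{13}$$

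Next take $\lambda_*=1/(4\gamma H)$, and again $\ell=\log(2/\lambda_*)$. If $\lambda_k\le2\lambda_*$, then $\rho(x^k)\le R/H$. By (12),
$$\rho(\tilde x)\le\gamma\lambda_kH\rho(x^k)\le\rho(x^k)/2,$$
so the iteration is successful. Hence $\lambda_k>\lambda_*$ for all $k$, and
$$|\mathcal K|=O(\ell+\Lambda),\qquad \sum_{k\in\mathcal K}\lambda_k^{-1}=O(\sqrt\sigma\,H\Lambda). \tag{14}$$

In both cases, Steps 1–3 of iteration $k\in\mathcal K$ cost $O((\sigma^4+\sigma^3/\lambda_k)\ell)$ products. Let $G=R/\varepsilon$ in the first case and $G=H$ in the second. Then $\ell=O(\log(2\sigma)\log(2G))$ and $\log^2(2G)=O(G)$. Summing with (13) and (14) gives the two bounds. Step 4 changes them only by a constant factor. ∎

## 4. Local Convergence

We first show that a parameter rule like that of [28] gives the order found there, without conditions (i) and (ii).

**Theorem 4.1.** *Let $M$ be sufficient and $\delta\in(0,2]$. If $\rho(x^0)$ is small enough, the iteration*
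$$x^{k+1}=T_{\lambda_k}(x^k),\qquad \lambda_k=\rho(x^k)^{\delta/2},$$
*either reaches a solution or converges to one with Q-order at least $1+\delta/2$.*

*Proof.* Let $\sigma$ be admissible for $M$, and write $\rho_k=\rho(x^k)$. Suppose that $\rho_0\le\min\{1,\bar\rho\}$ and $16\sqrt\sigma H_0\rho_0^{\delta/2}\le1/2$. By Lemma 3.2, (3) and induction,
$$\rho_{k+1}\le16\sqrt\sigma H_0\rho_k^{1+\delta/2}\le\rho_k/2,\qquad \|x^{k+1}-x^k\|\le6\sqrt\sigma H_0\rho_k.$$
So $x^k$ converges to some $x^*\in X$, and $\|x^{k+1}-x^*\|\le12\sqrt\sigma H_0\rho_{k+1}$. The claim follows from $\rho_k\le2\|x^k-x^*\|$. ∎

As usual for inexact methods, this order is bought with more inner work per iteration. Algorithm 3.1 has a stronger local property: its total work is finite. We use projection onto a guessed face, as in [27], and choose the face from a large gap in a sorted list, as in the layering of [26].

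Let $0<\rho=\rho(x)<1$ and $y=Mx+q$. Sort the numbers $\rho$, $1$ and those $|x_i-y_i|$ that lie between them. Let $a<b$ be consecutive values with largest ratio $b/a$. The system formed at $x$ has unknown $x'$ and reads
$$x_i'=0\ \text{ if }x_i-y_i\le a,\qquad (Mx'+q)_i=0\ \text{ if }y_i-x_i\le a. \tag{15}$$

**Lemma 4.1.** *There is $\rho_*\in(0,1)$, depending only on $M$ and $q$, with the following property. If $0<\rho(x)\le\rho_*$, then (15) is consistent, and its solution nearest to $x$ solves (1).*

*Proof.* There are at most $n+1$ consecutive ratios, and their product is $1/\rho$. Hence
$$\rho\le a\le b\rho^{1/(n+1)}\le\rho^{1/(n+1)}.$$
Write $x_i=\min\{x_i,y_i\}+\max\{x_i-y_i,0\}$. If $x_i-y_i\le a$, then $|x_i|\le2a$. Otherwise $x_i-y_i\ge b$, and so $x_i\ge b-a$. The same holds with $x$ and $y$ exchanged. In particular, the residual of (15) at $x$ has norm at most $2\sqrt{2n}\,a$.

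Only finitely many systems of the form (15) exist. Each inconsistent one has a positive least residual, so (15) is consistent when $\rho$ is small. Likewise, there is a constant $C$, depending only on $M$, such that its nearest solution satisfies $\|x'-x\|\le Ca$.

Every component of $x'$ or $Mx'+q$ that is not set to zero in (15) is then at least $b-(1+C)a$. This is positive for small $\rho$. For each $i$, at least one of the two equations in (15) is imposed. Thus $x'\in X$. ∎

**Theorem 4.2.** *Suppose that $M$ is sufficient, or that $M$ is $P_0$ and $X$ is bounded. In exact arithmetic, Algorithm 3.1 stops at a solution of (1) after finitely many products, from every starting point.*

*Proof.* Each iteration is finite by Lemma 3.1. If the algorithm does not stop, then $\rho(x^k)\to0$ by Theorem 3.2, and $P\to\infty$. So some attempt is made with $P\ge n$ and $\rho(x^{k+1})\le\rho_*$.

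On the normal equations of a consistent system in $n$ unknowns, conjugate gradients reach the solution nearest to the starting point within $n$ steps. By Lemma 4.1 this attempt succeeds, a contradiction. ∎

## 5. Implementation and Optimality

Algorithm 3.1 stores a fixed number of vectors. Besides products, it uses $O(n)$ operations per product and one sort per termination attempt. We have not tested it numerically, and its constants were chosen for the proofs.

When an admissible $\sigma$ for $M$ is known, the extra logarithm in Theorem 3.3 can be removed. We first lower the regularization and then raise it again while moving the center. The second half adapts the recursive regularization of Allen-Zhu [1].

Let $\theta=1/(74\sigma)$. To *contract* means to replace $w$ by the output of Reduce$(w,\theta\Psi(w))$, using the current center and regularization parameter. For $\lambda=2^{-J}$, define $\widehat T_\lambda(c)$ as follows.

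1. Start with $w=w_c$, center $c$ and parameter $1$, and contract.
2. Repeat $J$ times: halve the parameter and contract.
3. Repeat $J$ times: move the center halfway to the current $x$, double the parameter and contract.

The output is the final $x$.

**Lemma 5.1.** *We have $\rho(\widehat T_\lambda(c))\le21\sqrt\sigma\,\lambda\,d(c)$. Computing $\widehat T_\lambda(c)$ takes*
$$O\big((\sigma^4\log(2/\lambda)+\sigma^3/\lambda)\log(2\sigma)\big)$$
*products.*

*Proof.* The cost follows by summing Lemma 3.1 over the $2J+1$ contractions. Let $d$ be the distance from the original center to $X$.

We claim that in parts 1 and 2, $\Psi\le\mu d^2$ after the contraction with parameter $\mu$. For $\mu=1$ this follows from $\Psi(w_c)\le8d^2$. If it holds for $\mu$, then (7) gives
$$\|x-c\|\le\tfrac92\sqrt\sigma\,d,\qquad \|r\|\le\sqrt2\,\mu d.$$
Halving the parameter changes $r$ by $-\mu(x-c)$, so the new $r$ has norm at most $6\sqrt\sigma\,\mu d$. The new value of $\Psi$ is therefore at most $37\sigma\mu d^2$. Contraction brings it to at most $\mu d^2/2$, which proves the claim.

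Let $b$ denote the regularization term in $r$, that is, $b=r-(Mx+q-y)$. At the end of part 2,
$$\Psi\le\lambda d^2,\qquad \|b\|\le9\sqrt\sigma\,\lambda d.$$
In part 3, moving the center and doubling the parameter leaves $b$ and $r$ unchanged and does not increase $\Psi$. So the $i$th contraction there has parameter $\mu=2^i\lambda$ and starts with $\Psi\le\theta^{i-1}\lambda d^2$. By Lemma 2.1 it moves $x$ by at most $2\sqrt{2\sigma\Psi/\mu}$. Hence it changes $b$ by at most
$$4\sqrt{2\sigma\mu\Psi}\le8\sqrt\sigma\,(2\theta)^{(i-1)/2}\lambda d.$$
Since $2\theta<1/36$, these changes sum to less than $10\sqrt\sigma\,\lambda d$.

At the end, $\|b\|\le19\sqrt\sigma\,\lambda d$ and $\Psi\le\theta^J\lambda d^2\le\lambda^2d^2$. Now apply (6). ∎

**Theorem 5.1.** *Let $M$ be $P_*(\kappa)$ with $\kappa$ known, and let $\sigma=1+4\kappa$. Use $\widehat T_\lambda$ in place of $T_\lambda$ in Algorithm 3.1. For every $\varepsilon\in(0,R]$, the algorithm finds $x$ with $\rho(x)\le\varepsilon$ after*
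$$O\Big(C_\sigma\min\Big\{\frac R\varepsilon,\ H\log\frac{2R}\varepsilon\Big\}\Big)$$
*products. In exact arithmetic it stops at a solution.*

*Proof.* By Lemma 5.1, the derivation of (13) and (14) remains valid. Steps 1–3 of iteration $k\in\mathcal K$ now cost $O((\sigma^4\ell+\sigma^3/\lambda_k)\log(2\sigma))$ products. With $G$ as before, $\ell^2=O(G\log^2(2\sigma))$, and summation gives both bounds. In particular, $\rho(x^k)\to0$ unless the algorithm stops, so the proof of Theorem 4.2 applies. ∎

For the lower bounds, call a method *support-respecting* if, when started at $x^0=0$, every vector that it multiplies or outputs vanishes wherever $q$ and all earlier products vanish. Both versions of Algorithm 3.1 have this property. So do unpreconditioned projection, extragradient and Krylov methods. We use the classical chain construction [21, 22].

**Proposition 5.1.** *Let $n\ge2$, and let $x$ be the output of a support-respecting method after at most $n-2$ products, starting from zero.*

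*(i) There is a solvable monotone problem of order $n$, with $\|M\|\le1$, on which $\rho(x)\ge R/(2n)$.*

*(ii) For each $H\ge8$ there is such a problem that satisfies (12) and on which $\rho(x)\ge\frac{2R}H(1-4/H)^{n-1}$.*

*Proof.* Let $S$ be the lower shift matrix and $0<\nu\le1$. Take
$$M=\tfrac12(I-\nu S),\qquad q=(-\tfrac12,0,\dots,0)^T.$$
The unique solution is $x_i^*=\nu^{i-1}$, and $R=\|x^*\|$. Each product extends the support by at most one index, so $x_n=0$. For $y=Mx+q$, telescoping gives
$$\sum_i\nu^{n-i}y_i=-\nu^{n-1}/2.$$
By the Cauchy–Schwarz inequality,
$$\rho(x)\ge\|\min\{y,0\}\|\ge\frac{\nu^{n-1}}{2R}.$$
For $\nu=1$ we have $R^2=n$, which gives (i).

For (ii), take $\nu=1-4/H$. Then $R^2\le H/4$, which gives the stated inequality. To check (12), let $z\in\mathbb R^n$, $u=z-x^*$ and $m=\min\{z,Mz+q\}$. The vectors $z-m$ and $Mz+q-m$ are nonnegative and complementary, so $(u-m)^T(Mu-m)\le0$. Therefore
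$$\frac2H\|u\|^2\le u^TMu\le2\|m\|\|u\|,$$
that is, $d(z)\le H\rho(z)$. ∎

By (i), the worst case requires $\Omega(R/\varepsilon)$ products as $R/\varepsilon\to\infty$. By (ii), it requires $\Omega(H\log(R/\varepsilon))$ products when $H\ge8$ and $\varepsilon\le R/H^2$. For fixed $\kappa$, these match the two terms in Theorem 5.1.

## 6. Conclusions

Exact subproblem solutions, strict complementarity and nonsingularity can all be avoided for solvable sufficient problems, and for $P_0$ problems with a nonempty bounded solution set. For fixed known $\kappa$, a solvable $P_*(\kappa)$ problem needs, up to a constant factor, no more products than support-respecting methods need on the hardest monotone problems.

We have proved no work bound for $P_0$ matrices that are not sufficient, and we do not expect the power of $1+\kappa$ to be sharp. The best dependence on $\kappa$ that is compatible with a dimension-free rate remains to be determined.
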